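\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hW}{\hat W}
\newcommand{\hA}{\hat A}
\newcommand{\hB}{\hat B}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\rlin}{\rho^{lin}_L}
\newcommand{\rres}{\rho^{res}_L}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}

\title{An Analysis of the Solution Selected by Nesterov's Accelerated Gradient Method: Deep Linear ResNets Forget Their Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the training inputs do not span the input space, the global minima of a deep linear network represent different functions. Nesterov's accelerated gradient method (NAG) is known to reach one of them faster than gradient descent (GD). However, in the regime of these results a wide network keeps its random initial output on unseen directions under both methods. We determine the function learned by NAG with a constant learning rate and a constant momentum $\beta$, up to and including the scale $1-\beta\asymp 1/m$, where $m$ is the width. In a zero-initialized deep linear ResNet, the variance on unseen directions is multiplied by an explicit polynomial. As the depth grows, this factor tends to $\exp(-Q/(m(1-\beta)))$, where $Q$ is an explicit quadratic function of the initial residual. Hence NAG can approach the minimum-norm interpolant without weight decay, noise or a small initialization. For standard Gaussian input and output layers, generic data of large rank and depth $\Omega(\log m)$, the variance falls from order $m$ under GD to $O(m^{-1+\chi})$ with $\chi$ small, and no gradient-based method can go below order $1/m$. For a wide Gaussian fully-connected network with $L\ge3$ layers and a small learning rate, we obtain a different polynomial and prove that it is never below $(L-2)/(7L-2)$.
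\end{abstract}

\noindent\textbf{Keywords:} Deep linear neural network; Implicit bias; Nesterov's accelerated gradient method

\section{Introduction}
Momentum is a standard part of neural network training, and its two classical forms are the heavy-ball method (HB)~\cite{polyak} and NAG~\cite{nesterov}. Deep linear networks are a convenient place to study it, because their loss is non-convex while the function they compute is a single matrix. Liu, Tao and Pan~\cite{ltp} analyzed NAG with constant hyperparameters on two such networks: the Gaussian fully-connected network of~\cite{duhu} and the zero-initialized ResNet of~\cite{zou}. For both they proved the same accelerated rate $(1-\frac1{2\sqrt\kappa})^t$, where $\kappa$ is proportional to the condition number of the input covariance.

These results concern the training loss. If the training inputs span a proper subspace, the global minima differ on its complement. It is then natural to ask: \emph{does NAG learn the same function as GD, and is the answer the same for the two architectures?} In the regime of~\cite{ltp} the weights barely move, so the random initial function survives on unseen directions. For the ResNet of~\cite{ltp} this function has variance $m$. Thus the width that guarantees convergence also increases the test error.

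We show that the answer to both questions is no once $1-\beta$ is of order $1/m$. NAG then fits the data quickly, but it is left with a small velocity along the set of global minima. This velocity carries the weights a distance of order one. Our contributions are as follows.
\begin{enumerate}
\item We compute this velocity in closed form and prove that the discrete iterates follow the resulting line segment for all time (Lemmas~\ref{lem:coast} and~\ref{lem:impulse}).
\item For the fully-connected network with $L\ge3$, we find the limiting variance on unseen directions. At least a fraction $(L-2)/(7L-2)\ge1/19$ of the initial variance remains (Theorem~\ref{thm:lin}).
\item For the ResNet, we give a non-asymptotic formula at a width that does not depend on the depth (Theorem~\ref{thm:res}). The remaining fraction can be made smaller than any $\epsilon_0$ with depth $O(\log(1/\epsilon_0))$ and polynomial width. On generic data it can be made optimal or nearly optimal in order, depending on the initialization scale (Corollary~\ref{cor}).
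\end{enumerate}
We know of no earlier closed formula for the solution selected by a momentum method on a deep network, in a regime where it differs from the solution of GD.

\section{Related works}
\subsection{Momentum methods}
On linear least squares, momentum started at rest does not change the limit of GD~\cite{gunasekar}, and wide networks with fixed momentum behave like linear models~\cite{lee}. Outside this regime, momentum can improve generalization on a structured classification problem~\cite{jelassi}, and HB has an implicit gradient penalty over finite time horizons~\cite{ghosh}. Momentum in the phase after interpolation is studied with label noise in~\cite{cowsik} and with a specially designed optimizer in~\cite{muscarnera}.

Two works are closest to ours. Papazov \textit{et al.}~\cite{papazov} study the HB flow on two-layer diagonal networks. Assuming a bounded trajectory, they describe the limit through an integral along that trajectory, and they show that a small momentum acts like a smaller initialization. Phunyaphibarn \textit{et al.}~\cite{catapult} observe that HB with an unstable learning rate reaches flatter minima, with lower test loss on diagonal networks. They attribute this to momentum that builds up during oscillations, and they analyze a scalar model. The qualitative idea that momentum shrinks the weights is due to these works. We treat discrete NAG with a stable learning rate on deep networks, make no assumption on the trajectory, and express the limit in terms of the initial residual.

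Our proof uses two further known ideas. The gradient correction of NAG acts as a damping proportional to the Hessian~\cite{shi}, and motion in a stiff potential splits into normal and tangential parts~\cite{rubin}.

\subsection{Deep linear networks}
Convergence rates for wide deep linear networks are known for GD~\cite{duhu,zou}, HB~\cite{wang} and NAG~\cite{ltp}. Xu \textit{et al.}~\cite{xu} reduce the width needed by NAG for two layers through an unbalanced initialization. These proofs keep the Gram matrix close to its initial value, whereas here it changes by order one. The test error caused by the initial function was described in~\cite{zhang}, where it is removed by modifying the network. A small initial output also leads to the minimum-norm interpolant~\cite{yun,chizat}. We leave the network and its initialization unchanged. For the fully-connected network we use the operator model of Gaussian matrices~\cite{voiculescu}, a version of which was used for linear networks in~\cite{chizat}.

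\section{Preliminaries}
\subsection{Notations}
We write $W^{j:i}=W^j\cdots W^i$, and an empty product is the identity. For a matrix, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\col(\cdot)$ is the column space. Adjoints are marked by $*$. The letter $C$ denotes absolute constants. When a parameter $K\ge2$ is present, $x\lesssim y$ and $x=O_K(y)$ mean $\|x\|\le K^Cy$.

\subsection{Problem Setup}
Let $X\in\R^{d_x\times n}$ have rank $r<d_x$, and let $Y=W^*X\in\R^{d_y\times n}$. Write $XX^\top=U\Sigma U^\top$, where $U\in\R^{d_x\times r}$ has orthonormal columns and $\Sigma$ is diagonal. A network computes $x\mapsto\Theta x$ and has loss $\ell=\frac12\|\Theta X-Y\|_F^2$. The minimum-norm interpolant is $\Theta^\dagger=W^*UU^\top$. NAG updates the trainable weights by
\begin{equation}\label{eq:nag}
v_{t+1}=w_t-\eta\nabla\ell(w_t),\qquad w_{t+1}=v_{t+1}+\beta(v_{t+1}-v_t),\qquad v_0=w_0,
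\end{equation}
with $0\le\beta<1$. The case $\beta=0$ is GD. We consider the two architectures of~\cite{ltp}.
\begin{itemize}
\item \textbf{Deep fully-connected linear neural network.} Here $\Theta=(m^{L-1}d_y)^{-1/2}W^{L:1}$, the hidden width is $m$, and the initial entries are independent $\mathcal N(0,1)$. We put
\[
\sigma=d_y^{-1/2},\quad \hW^l=\frac{W^l}{\sqrt m},\quad \hA=U,\quad \hB=I,\quad \Lambda=\eta L\sigma^2\Sigma,\quad N=\hW^{L:2}(\hW^{L:2})^\top .
\]
\item \textbf{Deep linear ResNet.} Here $\Theta=B(I+W^L)\cdots(I+W^1)A$, and each $W^l\in\R^{m\times m}$ starts at zero. The matrices $A$ and $B$ are not trained and have independent $\mathcal N(0,\alpha^2)$ and $\mathcal N(0,\gamma^2)$ entries. We put $\sigma=\alpha\gamma\sqrt m$ and
\[
\hW^l=I+W^l,\quad \hA=\frac{AU}{\alpha\sqrt m},\quad \hB=\frac{B}{\gamma\sqrt m},\quad \Lambda=\eta Lm\sigma^2\Sigma,\quad N=\hB\hW^{L:1}(\hB\hW^{L:1})^\top .
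\]
\end{itemize}
In both cases the entries of $\Theta_0$ have variance $\sigma^2$, and $\Theta U=\sigma\sqrt m\,\hB\hW^{L:1}\hA$. Let $\lambda_1\ge\dots\ge\lambda_r>0$ be the diagonal entries of $\Lambda$. We assume $\lambda_1\le1/2$ throughout. The learning rates in~\cite{ltp} give $\lambda_1\approx1/4$ and $\lambda_1\approx1/2$.

From now on $w=(\hW^1,\dots,\hW^L)$, with the Euclidean norm $\|w\|^2=L\sum_l\|\hW^l\|_F^2$. Thus $\sum_l\|\hW^l\|_F\le\|w\|$. With gradients taken in this norm, (\ref{eq:nag}) is NAG with learning rate $1$ on $\frac12\|\xi(w)\|_F^2$, where
\begin{equation}\label{eq:xi}
\xi(w)=\Big(\hB\hW^{L:1}\hA-\frac{W^*U}{\sigma\sqrt m}\Big)\Lambda^{1/2}.
\end{equation}

Let $\Delta=(\Theta_0-W^*)U/\sigma$ be the normalized initial error, with columns $\Delta_i$. Our results are stated in terms of the matrices $Q\in\R^{d_y\times d_y}$ and $\Gamma\in\R^{r\times r}$ given by
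\begin{equation}\label{eq:QG}
Q=2\Delta(4I-3\Lambda)^{-1}\Delta^\top,\qquad
\Gamma_{ij}=\frac{2\lambda_i\lambda_j^2\,\langle\Delta_i,\Delta_j\rangle}{(\lambda_i-\lambda_j)^2+\lambda_i\lambda_j(2\lambda_i+2\lambda_j-3\lambda_i\lambda_j)},
\end{equation}
and of the numbers
\[
\tau=\frac1{m(1-\beta)},\qquad \tau_t=(1-\beta^t)\,\tau .
\]

\section{Theoretical results}
The proof has three steps.
\begin{enumerate}
\item We split the velocity into a normal part, which changes the residual, and a tangential part, which does not. The normal part is damped at a rate that stays positive as $\beta\to1$. The tangential part is damped only by the factor $\beta$.
\item While the normal part dies out, it gives the tangential part an impulse $\iota$ of order $1/m$. We compute $\iota$ for both architectures.
\item The expected displacement is therefore $\iota/(1-\beta)$. We show that the segment in this direction consists of approximate global minima, prove that NAG follows it, and evaluate $N$ along it.
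\end{enumerate}
The first three lemmas apply to both architectures and are proved in Appendix~\ref{app:support}. We begin with the role of $N$. Let $\cF$ be generated by all the initial matrices, except for the restriction of the input matrix ($W^1_0$ or $A$) to $\col(X)^\perp$.

\begin{lemma}\label{lem:test}
Let $x\perp\col(X)$ be a unit vector. Given $\cF$, the output $\Theta_tx$ has law $\mathcal N(0,\sigma^2N_t)$. If NAG converges to a global minimum, then
\[
\mathbb E\big[\|\Theta_\infty-W^*\|_F^2\,\big|\,\cF\big]-\|\Theta^\dagger-W^*\|_F^2
=\mathbb E\big[\|\Theta_\infty-\Theta^\dagger\|_F^2\,\big|\,\cF\big]=\sigma^2(d_x-r)\tr N_\infty .
\]
\end{lemma}
The left side is the excess test error over $\Theta^\dagger$ for isotropic inputs. Since $N_0\approx I$, the matrix $N_t$ measures the fraction of the initial variance that remains.

The next lemma concerns any $C^4$ map $\xi$ between Euclidean spaces. Write
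\[
J=\nabla\xi,\qquad H=JJ^*,\qquad J^+=J^*H^{-1},\qquad P=I-J^+J,
\]
so that $J$ is the derivative of $\xi$ and $P$ projects onto $\ker J$. A subscript $t$ means evaluation at $w_t$, and $\nabla J[d]$ is the derivative of $J$ in the direction $d$. Define polynomials by $\varphi_0=1$, $\varphi_1(\lambda)=1-2\lambda$ and $\varphi_{t+1}=(1-\lambda)(2\varphi_t-\varphi_{t-1})$. They give the residual of NAG with $\beta=1$ on a quadratic. The impulse is
\begin{equation}\label{eq:iota}
\iota=-P_0\sum_{t\ge0}\big(\nabla J_0[J_0^+\bar\xi_t]\big)^*\bar\xi_t,\qquad \bar\xi_t=\varphi_t(H_0)\xi_0 .
\end{equation}

\begin{lemma}\label{lem:coast}
There is an absolute constant $C$ with the following property. Let $K\ge2$, $0<\epsilon\le\nu\le K^{-C}$ and $\epsilon^2/K\le 1-\beta\le1$. Let $\|u\|\le K$, and put $\cJ(s)=J(w_0+su)$ for $s\in[0,1]$. Assume that
\begin{enumerate}
\item[(i)] $\|\xi_0\|\le K\epsilon$;
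\item[(ii)] within distance $1/K$ of the segment $[w_0,w_0+u]$, the spectrum of $H$ lies in $[1/K,3/4]$, and $\|\nabla^k\xi\|\le K$ for $k=2,3,4$;
\item[(iii)] $\|\iota/(1-\beta)-u\|\le\nu$, and $\|\cJ'(s)u\|\le\nu$ for all $s$;
\item[(iv)] $\|\cJ(s)^+\cJ'(s)\|\le\omega(s)$ and $\|\cJ(s)^+\cJ''(s)\|\le\omega(s)^2$, where $\omega:[0,1]\to[1,K]$ is non-increasing and $\int_0^1\omega\le\log K$.
\end{enumerate}
Then NAG with learning rate $1$ on $\frac12\|\xi\|^2$ converges to a zero of $\xi$, and for all $t$,
\[
\|w_t-w_0-(1-\beta^t)u\|\le K^C\nu,\qquad \|\xi_t\|\le K^C\big(\epsilon(1-K^{-C})^t+\epsilon^4\beta^{2t}\big).
\]
\end{lemma}

For the networks, define at initialization the forward and backward signals, and their sums over layers:
\[
F_l=\hW^{l:1}\hA,\quad R_l=(\hB\hW^{L:l+1})^\top,\quad
\tilde F_l=\sum_{k=l}^{L-1}(\hW^{k:l+1})^\top F_k,\quad \tilde R_l=\sum_{k=1}^{l}\hW^{l:k+1}R_k .
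\]
Let $D=(D^1,\dots,D^L)$ be the direction
\begin{equation}\label{eq:D}
D^l=-\frac1{L^2}\big(R_l\,Q\,\tilde R_{l-1}^\top+\tilde F_l\,\Gamma\,F_{l-1}^\top\big).
\end{equation}

\begin{lemma}\label{lem:impulse}
(a) We have $\frac12\Delta\Delta^\top\preceq Q\preceq\Delta\Delta^\top$ and $\|\Gamma\|\le3\|\Delta\|^2$. If $h\ge0$ and $h\|\Gamma\|\le1/5$, then $\|I-h\Gamma\|\le1$.

(b) Suppose that $\|\hA\|$, $\|\hB\|$, all $\|\hW_0^{j:i}\|$, $\|\Delta\|_F$ and $1/\lambda_r$ are at most $K$. Suppose also that $\|F_{l-1}^\top F_{l-1}-I\|$ and $\|R_l^\top R_l-I\|$ are at most $\nu\le K^{-C}$ for $1\le l\le L$. Then the impulse of (\ref{eq:xi}) satisfies $\|m\iota-D\|\le K^C(\nu+\|J_0D\|_F)$.
\end{lemma}

\subsection{Deep fully-connected linear neural network}
For $z\ge0$, set $c_L=1$. For $j=L-1,\dots,1$, define $y_j$ and $c_j$, and then the polynomial $\rlin$, by
\begin{equation}\label{eq:rlin}
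y_j=\frac z{L^2}\sum_{l=j+1}^Lc_l,\qquad c_j=c_{j+1}-jy_j,\qquad
\rlin(z)=c_1^2+\sum_{j=2}^{L-1}\frac{(j-1)j(2j-1)}6\,y_j^2 .
\end{equation}
This polynomial gives $N$ along the direction $D$.

\begin{lemma}\label{lem:linseg}
Fix $L\ge3$, the data, $\eta$ and $\bar\tau>0$. At the weights $w_0+\vartheta D$, both $\hW^{L:1}U$ and $N-\rlin(\vartheta Q)$ tend to zero in probability as $m\to\infty$, uniformly in $\vartheta\in[0,\bar\tau]$.
\end{lemma}

\begin{lemma}\label{lem:floor}
For all $L\ge3$ and $z\ge0$, we have $\rlin(z)\ge\frac{L-2}{7L-2}$.
\end{lemma}

Lemma~\ref{lem:floor} also keeps the Gram matrix non-degenerate on the segment, so Lemma~\ref{lem:coast} applies.

\begin{theorem}\label{thm:lin}
Fix $L\ge3$, the data, $\bar\tau>0$ and $\delta\in(0,1)$. There is $\eta_0>0$ such that the following holds for every fixed $\eta\in(0,\eta_0]$ and $\epsilon_0>0$. If $m$ is large enough, then with probability at least $1-\delta$, for every $\beta$ with $\tau\le\bar\tau$, NAG converges to a global minimum of the fully-connected network and
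\[
\|N_t-\rlin(\tau_tQ)\|\le\epsilon_0\qquad(0\le t\le\infty).
\]
In particular, $N_t\succeq\big(\frac{L-2}{7L-2}-\epsilon_0\big)I$ at every iteration and in the limit.
\end{theorem}

\noindent\textbf{Remarks.} Since $\rlin(z)=1-\frac{L^2-1}{3L}z+O(z^2)$, momentum does remove part of the initial variance. The term $c_1^2$ in (\ref{eq:rlin}) is the variance of what remains of the initial function. The other terms are new variance, which the random middle layers create as the weights move. For $L=3$, we have $\rho^{lin}_3(9x)=(1-4x+2x^2)^2+x^2$. Its minimum is about $0.077$, while our bound is $1/19\approx0.053$. The condition $\eta\le\eta_0$ only serves to keep NAG stable along the whole segment.

\subsection{Deep linear ResNet}
In the ResNet, $F_l=\hA$ and $R_l=\hB^\top$ for all $l$. The direction $D$ therefore contracts the same two nearly orthogonal subspaces in every layer. We first treat exactly orthogonal subspaces.

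\begin{lemma}\label{lem:resseg}
Let $(A^\circ,B^{\circ\top})\in\R^{m\times(r+d_y)}$ have orthonormal columns, let $L\ge15\tau\|\Delta\|^2$, and put
\begin{equation}\label{eq:u}
u^l=-\frac{\tau}{L^2}\big((l-1)B^{\circ\top}QB^\circ+(L-l)A^\circ\Gamma A^{\circ\top}\big).
\end{equation}
Let $\cJ_\circ(s)$ be the derivative of $\xi^\circ(w)=B^\circ\hW^{L:1}A^\circ\Lambda^{1/2}$ at $w_0+su$, where $s\in[0,1]$. At this point $\xi^\circ=0$, and every layer has norm at most $1$. The spectrum of $\cJ_\circ\cJ_\circ^*$ lies in $[\lambda_re^{-4\tau\|\Gamma\|}/(1+4\tau\|Q\|),\,1/2]$, and
\[
\|\cJ_\circ^+\,\partial_s^j\cJ_\circ\|\le C\Big(\tau\|\Gamma\|+\frac{\tau\|Q\|}{1+s\tau\|Q\|}\Big)^j,\qquad j=1,2 .
\]
\end{lemma}

The counterpart of $\rlin$ is
\[
\rres(z)=\prod_{l=1}^{L-1}\Big(1-\frac{lz}{L^2}\Big)^2 .
\]
It satisfies $\rres(z)\le e^{-z(L-1)/L}$ for $0\le z\le L$, and it tends to $e^{-z}$ as $L\to\infty$.

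\begin{theorem}\label{thm:res}
There is an absolute constant $C$ such that, with probability at least $1-\delta$, the following holds for all $\beta$ and $K$ that satisfy
\[
K\ge\max\big\{r+d_y+\log\tfrac2\delta,\ \lambda_r^{-1},\ \|\Delta\|_F,\ \tau,\ e^{\tau\|\Gamma\|}\big\},\qquad m\ge K^C,\qquad L\ge15\tau\|\Delta\|^2 .
\]
NAG converges to a global minimum of the ResNet, and for $0\le t\le\infty$,
\begin{align}
\|(\Theta_t-W^*)U\|_F&\le\sigma K^C\big((1-K^{-C})^t+m^{-3/2}\beta^{2t}\big),\label{eq:train}\\
\|N_t-\rres(\tau_tQ)\|&\le K^C/\sqrt m .\label{eq:law}
\end{align}
Moreover,
\begin{equation}\label{eq:fine}
\|N_\infty\|^{1/2}\le2\|\rres(\tau Q)\|^{1/2}+\frac{2\|\Theta^\dagger\|}{\sigma\sqrt m}+\frac{K^C}m .
\end{equation}
\end{theorem}

When $r$ is large, $Q$ is comparable to $rI$, so the momentum can be fixed in advance.

\begin{corollary}\label{cor}
There are absolute constants $C_1$ and $C$ such that the following holds. Assume that $\chi:=C_1(d_y+\log\frac{2r}\delta)/r\le\frac12$ and $\|W^*\|\le\sigma\sqrt{d_y}$. For $\epsilon_0\in(0,\frac12]$, let
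\[
1-\beta=\frac r{8m\log(1/\epsilon_0)},\qquad L\ge240\log(1/\epsilon_0).
\]
In each of the following cases, with probability at least $1-3\delta$, NAG converges to a global minimum that satisfies the stated bound.
\begin{enumerate}
\item[(a)] If $m\ge(r/(\lambda_r\epsilon_0))^C$, then $N_\infty\preceq2\epsilon_0I$.
\item[(b)] Fix $\Lambda$ with $10r\lambda_i\lambda_j^2\le(\lambda_i-\lambda_j)^2$ for all $i\ne j$, and take $\epsilon_0=m^{-2}$. If $m$ is large enough, then
\[
\sigma^2\|N_\infty\|\le\frac{8\|\Theta^\dagger\|^2}m+\sigma^2m^{-2+\chi}.
\]
\end{enumerate}
\end{corollary}

\begin{table}[ht]
\centering
\caption{Fraction of the initial variance that remains on unseen directions as $m\to\infty$, for $d_y=1$ and under the conditions of the results above.}
\label{tab}
\renewcommand\arraystretch{1.4}
\begin{tabular}{|c|c|c|}
\hline
\textbf{Momentum} & Fully-connected, $L\ge3$ & ResNet\\ \hline
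GD, or any fixed $\beta$ & $1$ & $1$\\ \hline
$1-\beta=\frac1{\tau m}$, $\tau$ fixed & $\rlin(\tau Q)\ge\frac{L-2}{7L-2}$ & $\rres(\tau Q)\le e^{-\tau Q(L-1)/L}$\\ \hline
$1-\beta=\frac r{16m\log m}$ & not covered & $O\big(\frac1{\sigma^2m}+m^{-2+\chi}\big)$\\ \hline
\end{tabular}
\end{table}

\noindent\textbf{Remarks.} Part (a) uses a fixed $\tau$, as does Theorem~\ref{thm:lin}. The two results therefore separate the architectures within one regime; see Table~\ref{tab}. The condition on $\Lambda$ in part (b) holds whenever the nonzero singular values of $X$ are distinct and $\lambda_1$ is small enough.

The bound in part (b) is close to the best possible. All interpolating weights satisfy $\sigma\sqrt m\,\hB\hW^{L:1}\hA=W^*U$. Hence $\sigma^2\|N\|\ge\|\Theta^\dagger\|^2/(m\|\hA\|^2)$, where $\|\hA\|\to1$. Lemma~\ref{lem:test} holds for any method whose weights are $\cF$-measurable, so this lower bound applies to all gradient-based methods. For fixed $\sigma$ and $\Theta^\dagger\neq0$, NAG thus attains the optimal order $1/m$. For the choice $\alpha=\gamma=1$ of~\cite{ltp}, it attains $O(m^{-1+\chi})$, whereas GD gives $(1+o(1))m$.

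Training has two phases. For fixed $K$, the residual in (\ref{eq:train}) is $O(\sigma m^{-3/2})$ after $O(\log m)$ iterations, when $N_t$ is still close to $I$. The test error then falls over a period of order $1/(1-\beta)$. This momentum is much larger than the one tuned for acceleration in~\cite{ltp}, so the better solution costs more iterations.

\section{Conclusion and future work}
We have determined the function that NAG with constant hyperparameters learns on two wide deep linear networks. The effect of momentum is governed by $m(1-\beta)$. The ResNet can lose essentially all the variance that comes from its initialization, while the fully-connected network keeps a constant fraction of it.

Our result for the fully-connected network is asymptotic in $m$, and it does not cover unbounded $\tau$ or learning rates that become unstable along the segment. For the ResNet, we have not optimized the exponent $C$ in the width. Lemma~\ref{lem:coast} does not use linearity of the network, but it needs a nearly straight path. An extension to curved paths would be a first step towards non-linear networks.

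\appendix

\section{Deep fully-connected linear neural network}

\subsection{Proof of Lemma~\ref{lem:linseg}}
\begin{proof}
Let $G_l=\hW^l_0$ for $2\le l\le L-1$. The matrices $F_1$ and $R_{L-1}$ have independent $\mathcal N(0,1/m)$ entries and are independent of the $G_l$. Let $M$ be a fixed product of the $G_l$ and their transposes. Its norm is bounded in probability by Lemma~\ref{lem:gauss}. Chebyshev's inequality, applied conditionally on the $G_l$, and Lemma~\ref{lem:free} give
\begin{equation}\label{eq:inner}
R_{L-1}^\top MR_{L-1}\to\phi(M)I,\qquad F_1^\top MF_1\to\phi(M)I,\qquad R_{L-1}^\top MF_1\to0
\end{equation}
in probability. Only finitely many $M$ occur below. The matrices $Q$ and $\Gamma$ enter only as coefficients, and they are bounded in probability because $\mathbb E\|\Theta_0U/\sigma\|_F^2=rd_y$. Their dependence on the weights is therefore harmless, and all limits are uniform in $\vartheta$.

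Call a sum of terms $MR_{L-1}Z$ with bounded coefficient matrices $Z$ \emph{backward}, and a sum of terms $MF_1Z$ \emph{forward}. For $1\le l\le L-1$, the matrices $R_l,\tilde R_l$ are backward and $F_l,\tilde F_l$ are forward. Let $b_l=(\hW^{L:l+1})^\top$ at $w_0+\vartheta D$. Then $b_L=I$ and
\begin{equation}\label{eq:brec}
b_{l-1}=\hW_0^{l\top}b_l-\frac{\vartheta}{L^2}\big(\tilde R_{l-1}Q\,R_l^\top b_l+F_{l-1}\Gamma^\top\tilde F_l^\top b_l\big).
\end{equation}
We have $\tilde F_L=0$. By (\ref{eq:inner}) and downward induction, the last term of (\ref{eq:brec}) tends to zero, and $b_{L-1},\dots,b_1$ are backward up to $o(1)$. Hence
\[
\hW^{L:1}U=b_1^\top\big(F_1-\vartheta L^{-2}\tilde F_1\Gamma\big)\to0 .
\]

The same induction shows that the limiting coefficients are polynomials in $Q$. We may thus compute as if $\vartheta Q$ were a scalar $z$. By (\ref{eq:inner}), we may also compute in the space of Lemma~\ref{lem:free}, replacing $G_l$ by $g_l$ and $R_{L-1}$ by the empty word.

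Read $\uparrow_l$ as a step from level $l-1$ to level $l$, and $\downarrow_l$ as the reverse step. The words that occur are walks from level $L-1$. Let $[j]$ be the walk straight down to $j$. For $i>j$, let $[j,i]$ continue up to $i$, and let $[j,i,k]$ then continue down to $k<i$. Put $[j,j]=[j]$. The signal $R_k$ becomes $[k]$, and the definition of $g_l$ gives
\[
g_l\cdots g_{k+1}[k]=\sum_{j=k}^l[j,l],\qquad\text{so}\qquad \tilde R_l=\sum_{j=1}^lj\,[j,l].
\]
For $i>j$ we have $g_i^\top[j,i]=[j,i,i-1]+[j,i-1]$. On any other of these walks that ends at level $i$, the operator $g_i^\top$ adds a down step. Hence the coefficient of $[k]$ in $g_{k+1}^\top\cdots g_l^\top[j,l]$ is $1$ if $j\ge k$ and $0$ otherwise, and
\[
g_2^\top\cdots g_l^\top[j,l]=[1]+\sum_{i=j+1}^l[j,i,1].
\]

Let $c_L=1$ and $c_l=\langle[l],b_l\rangle$ for $l<L$, and let $y_j=zL^{-2}\sum_{l>j}c_l$. Unrolling (\ref{eq:brec}) gives
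\[
b_k=[k]-\frac z{L^2}\sum_{l=k}^{L-1}c_{l+1}\,g_{k+1}^\top\cdots g_l^\top\tilde R_l .
\]
The coefficient of $[k]$ is $c_k=1-\sum_{j\ge k}jy_j$, which is the recursion in (\ref{eq:rlin}). For $k=1$ we obtain
\[
b_1=c_1[1]-\sum_{1\le j<i\le L-1}j\,y_i\,[j,i,1].
\]
These words are orthonormal, and $\sum_{j<i}j^2=(i-1)i(2i-1)/6$. Thus $\|b_1\|^2=\rlin(z)$. Since $N=b_1^\top b_1$, the lemma follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:floor}}
\begin{proof}
Let $k$ be the largest index with $c_k\le0$, or let $k=1$ if there is none. Then $y_j\ge0$ for $j\ge k$, so $c_k\le c_{k+1}\le\dots\le c_L$. Put $h_j=y_j/(L-j)$ for $j\ge k$ and $h_j=0$ for $j<k$. For $j\ge k$, the number $h_j$ is $z/L^2$ times the average of $c_{j+1},\dots,c_L$. Hence $h_j$ is non-decreasing on $1\le j\le L-1$.

Under the weights $j(L-j)$, the mean of $j-1$ is $(L-2)/2$ by symmetry. Chebyshev's sum inequality for the non-decreasing sequences $j-1$ and $h_j$ gives
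\[
\sum_{j\ge k}j(j-1)y_j\ge\frac{L-2}2\sum_{j\ge k}jy_j=\frac{L-2}2(1-c_k)\ge0.
\]
Let $S=\rlin(z)-c_1^2$. By the Cauchy--Schwarz inequality, the square of the left side is at most
\[
S\sum_{j=2}^{L-1}\frac{6j(j-1)}{2j-1}\le\frac32S\sum_{j=2}^{L-1}(2j-1)=\frac32S\,L(L-2).
\]
Thus $S\ge a(1-c_k)^2$ with $a=\frac{L-2}{6L}$. If $c_k\le0$, then $\rlin(z)\ge a$. Otherwise $k=1$ and $\rlin(z)\ge c_1^2+a(1-c_1)^2$. In both cases $\rlin(z)\ge\frac a{1+a}=\frac{L-2}{7L-2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lin}}
\begin{proof}
Choose $K_0$ such that $\|\Delta\|_F\le K_0$ with probability at least $1-\delta/2$ for every $m$. The other events used below have probability tending to one. By Lemma~\ref{lem:gauss}, all $\|\hW_0^l\|\le3$. By Lemma~\ref{lem:impulse}(a), the layers on $[w_0,w_0+\bar\tau D]$ are then bounded independently of $m$ and $\eta$. Formula (\ref{eq:JH}) below shows that $\|H\|$ is at most a constant times $\lambda_1$ on this segment. Choose $\eta_0$ so that $\lambda_1\le1/2$ and $H\preceq\frac12I$.

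Now fix $\eta\le\eta_0$. The term $l=1$ in (\ref{eq:JH}) is the map $\psi\mapsto N\psi\Lambda/L$. Lemmas~\ref{lem:linseg} and~\ref{lem:floor} therefore give $H\succeq\frac{\lambda_r}{20L}I$ on the segment. The derivatives of $\xi$ up to order four are bounded near the segment, independently of $m$. So conditions (i), (ii) and (iv) of Lemma~\ref{lem:coast} hold with $u=\tau D$, $\epsilon=m^{-1/2}$, a constant function $\omega$, and a number $K\ge\bar\tau$ that does not depend on $m$ or $\beta$.

The map $\vartheta\mapsto\xi(w_0+\vartheta D)$ is a polynomial of degree at most $L$. It tends to zero uniformly on $[0,\bar\tau]$ by Lemma~\ref{lem:linseg}, and so do its derivatives. Thus $J_0D\to0$ and $\cJ'(s)u\to0$. By (\ref{eq:inner}), $F_{l-1}^\top F_{l-1}\to I$ and $R_l^\top R_l\to I$. Lemma~\ref{lem:impulse}(b) then gives $\iota/(1-\beta)-u=\tau(m\iota-D)\to0$. Hence condition (iii) holds with any fixed $\nu>0$ once $m$ is large.

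Lemma~\ref{lem:coast} gives convergence and $\|w_t-w_0-\tau_tD\|\le K^C\nu$ for all $t$. The matrix $N$ is a Lipschitz function of $w$ near the segment. Taking $\nu$ small and applying Lemmas~\ref{lem:linseg} and~\ref{lem:floor} completes the proof.
\end{proof}

\section{Deep linear ResNet}

\subsection{Proof of Lemma~\ref{lem:resseg}}
\begin{proof}
Put $g=\tau\|\Gamma\|$. By Lemma~\ref{lem:impulse}(a), $g/L\le1/5$ and $\tau\|Q\|/L\le1/15$. The layer $I+su^l$ acts as $I-s\tau\frac{L-l}{L^2}\Gamma$ on $\col(A^\circ)$, as $I-s\tau\frac{l-1}{L^2}Q$ on $\col(B^{\circ\top})$, and as the identity on their orthogonal complement. It is therefore a contraction, and $\xi^\circ=0$.

Choose output coordinates in which $Q$ is diagonal. Different rows of a matrix $\psi\in\R^{d_y\times r}$ then have orthogonal images under $\cJ_\circ^*$ and under its derivatives in $s$. So we may assume that $\psi$ has a single nonzero row, belonging to an eigenvalue $q$ of $Q$. Let $x^\top$ be this row of $\psi\Lambda^{1/2}$, and put $z=s\tau q$ and $n_l=(L-l)/L$. By (\ref{eq:JH}), for $j=0,1,2$,
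\[
\|\partial_s^j\cJ_\circ^*\psi\|^2=\frac1L\sum_{l=1}^L\|\partial_s^j(d_lT_lx)\|^2,
\]
where
\[
d_l=\prod_{k>l}\Big(1-\frac{(k-1)z}{L^2}\Big),\qquad T_l=\prod_{k<l}\Big(I-s\tau\frac{L-k}{L^2}\Gamma\Big).
\]
The factors of $T_l$ are commuting contractions whose inverses have norm at most $e^{2sg/L}\le2$. Also $\sum_{k>l}(k-1)\ge L(L-l)/2$. Hence
\begin{gather*}
\|T_Lx\|\le\|T_lx\|\le e^{2sgn_l}\|T_Lx\|,\qquad \|\partial_s^jT_lx\|\le(2g)^j\|T_lx\|,\\
e^{-2zn_l}\le d_l\le e^{-zn_l/2},\qquad |\partial_s^jd_l|\le(2\tau qn_l)^jd_l .
\end{gather*}
For $j=0$, comparison of the sum with $\int_0^1e^{-4zn}\,dn$ gives
\begin{equation}\label{eq:gramres}
\frac{\|T_Lx\|^2}{1+4z}\le\|\cJ_\circ^*\psi\|^2\le\|x\|^2 .
\end{equation}
Together with $\|T_Lx\|\ge e^{-2g}\|x\|$, this proves the bounds on the spectrum.

For $j=1,2$, the Leibniz rule gives
\begin{equation}\label{eq:leib}
\|\partial_s^j\cJ_\circ^*\psi\|^2\le Cg^{2j}\|\cJ_\circ^*\psi\|^2+\frac{C(\tau q)^{2j}}L\sum_ln_l^{2j}d_l^2\|T_lx\|^2 .
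\end{equation}
If $\tau q\le8g$, the second term is at most a constant times the first. Otherwise $d_l^2\|T_lx\|^2\le e^{-zn_l/2}\|T_Lx\|^2$. We have $n^{2j}e^{-zn/4}\le C(1+z)^{-2j}$ for $n\in[0,1]$. Since $z\le L$, we also have $\frac1L\sum_le^{-zn_l/4}\le C/(1+z)$. By (\ref{eq:gramres}), the second term of (\ref{eq:leib}) is then at most
\[
C\Big(\frac{\tau q}{1+s\tau q}\Big)^{2j}\|\cJ_\circ^*\psi\|^2 .
\]
The fraction increases with $q$, and $\|\cJ_\circ^+\partial_s^j\cJ_\circ\|=\sup_\psi\|\partial_s^j\cJ_\circ^*\psi\|/\|\cJ_\circ^*\psi\|$. This proves the last claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:res}}
\begin{proof}
By Lemma~\ref{lem:gauss}, with probability at least $1-\delta$ the singular values of $(\hA,\hB^\top)$ lie within
\[
\nu_0=\big(\sqrt{r+d_y}+\sqrt{2\log(2/\delta)}\big)/\sqrt m
\]
of $1$. The rest of the proof is deterministic. Let $B^\circ=(\hB\hB^\top)^{-1/2}\hB$, and let $A^\circ$ be the polar factor of $(I-B^{\circ\top}B^\circ)\hA$. Then $(A^\circ,B^{\circ\top})$ is an orthonormal basis of $\mathcal S=\col(\hA,\hB^\top)$, and $\|\hA-A^\circ\|+\|\hB-B^\circ\|\le C\nu_0$. Define $u$ by (\ref{eq:u}), so that $\|u\|\lesssim1$.

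The layers on the segment are contractions. Within distance $1$ of it, we therefore have $\prod_l\max\{1,\|\hW^l\|\}\le e$. A $k$-th derivative of $\hW^{L:1}$ is a sum over choices of $k$ distinct layers, and $\sum_l\|d^l\|_F\le\|d\|$ for every direction $d$. Hence in this region
\[
\|\nabla^k\xi\|\le C,\qquad\|\nabla^k(\xi-\xi^\circ)\|\le C\nu_0\qquad(1\le k\le4),
\]
with no dependence on $L$. We now apply Lemma~\ref{lem:coast} with $\epsilon=m^{-1/2}$ and with a fixed power of $K$ in place of $K$.

Condition (i) holds because $\xi_0=\Delta\Lambda^{1/2}/\sqrt m$. Since $m\ge K^C$, conditions (ii) and (iv) follow from Lemma~\ref{lem:resseg} and the last display, with
\[
\omega(s)=C\Big(1+\tau\|\Gamma\|+\frac{\tau\|Q\|}{1+s\tau\|Q\|}\Big).
\]
Indeed, $\int_0^1\omega=C(1+\tau\|\Gamma\|+\log(1+\tau\|Q\|))\le C\log K$.

For condition (iii), recall that $\xi^\circ$ vanishes on the segment. This gives $J_0u=O_K(\nu_0)$ and $\cJ'(s)u=O_K(\nu_0)$. Moreover, $\tilde R_{l-1}=(l-1)\hB^\top$ and $\tilde F_l=(L-l)\hA$, so $\tau D-u=O_K(\nu_0)$. Lemma~\ref{lem:impulse}(b) then gives $\iota/(1-\beta)-u=O_K(\nu_0)$. Thus (iii) holds with $\nu\lesssim m^{-1/2}$.

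Lemma~\ref{lem:coast} yields convergence, the bound (\ref{eq:train}), and $\|w_t-w_0-(1-\beta^t)u\|\lesssim m^{-1/2}$. At $w_0+su$ we have $B^\circ\hW^{L:1}=\rres(s\tau Q)^{1/2}B^\circ$. This proves (\ref{eq:law}).

It remains to prove (\ref{eq:fine}). By (\ref{eq:JH}) and induction on $t$, the rows and columns of every $W^l_t$ lie in $\mathcal S$. Write $\hW^l_\infty$ on $\mathcal S$ as a $2\times2$ block matrix in the basis $(A^\circ,B^{\circ\top})$. It differs from the block diagonal contraction $I+u^l$ by a matrix of some norm $e_l$, and $\nu_1:=\sum_le_l\lesssim m^{-1/2}$. Split each layer into its diagonal and off-diagonal parts and expand the product. Terms with exactly one off-diagonal factor do not contribute to a diagonal block. Therefore
\[
\|B^\circ\hW_\infty^{L:1}B^{\circ\top}\|\le\prod_{l=1}^L\Big(1-\tau\frac{l-1}{L^2}\lambda_{\min}(Q)+e_l\Big)+C\nu_1^2\le e^{2\nu_1}\|\rres(\tau Q)\|^{1/2}+C\nu_1^2 .
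\]
The rows of $\hB\hW_\infty^{L:1}$ lie in $\mathcal S$. The matrix $(\hA,B^{\circ\top})$ spans $\mathcal S$ and has singular values at least $1-C\nu_0$. Thus
\[
\|N_\infty\|^{1/2}\le(1+C\nu_0)\big(\|\hB\hW_\infty^{L:1}\hA\|+\|B^\circ\hW_\infty^{L:1}B^{\circ\top}\|\big).
\]
At a global minimum, $\|\hB\hW_\infty^{L:1}\hA\|=\|\Theta^\dagger\|/(\sigma\sqrt m)$. This gives (\ref{eq:fine}).
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}
\begin{proof}
We have $\Delta=(\hB\hB^\top)^{1/2}Z-W^*U/\sigma$, where $Z=\sqrt m\,B^\circ\hA$ is a standard Gaussian $d_y\times r$ matrix. Apply Lemma~\ref{lem:gauss} to $Z^\top$ and to each column of $Z$. For large $C_1$, the event of Theorem~\ref{thm:res} and the bounds
\[
\tfrac r2I\preceq\Delta\Delta^\top\preceq2rI,\qquad\max_i\|\Delta_i\|^2\le C\big(d_y+\log\tfrac{2r}\delta\big)
\]
hold together with probability at least $1-3\delta$. Since $\tau=8\log(1/\epsilon_0)/r$, we have $L\ge15\tau\|\Delta\|^2$. Also $Q\succeq\frac r4I$, so $\|\rres(\tau Q)\|\le e^{-\tau r/8}=\epsilon_0$.

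(a) Lemma~\ref{lem:impulse}(a) gives $e^{\tau\|\Gamma\|}\le\epsilon_0^{-48}$. So $K$ can be taken to be a fixed power of $r/(\lambda_r\epsilon_0)$, and (\ref{eq:law}) gives the claim.

(b) By (\ref{eq:QG}), the diagonal entries of $\Gamma$ are at most $\frac45\max_i\|\Delta_i\|^2$. By the condition on $\Lambda$, the other entries are at most $\frac1{5r}\max_i\|\Delta_i\|^2$ in absolute value. Hence $\|\Gamma\|\le\max_i\|\Delta_i\|^2$ and $e^{\tau\|\Gamma\|}\le m^{C\chi/C_1}$. For large $m$ we may take $K=m^{C\chi/C_1}$. If $C_1$ is large, the power $K^C$ in Theorem~\ref{thm:res} is at most $m^{\chi/4}$. Then (\ref{eq:fine}) gives
\[
\|N_\infty\|^{1/2}\le\frac{2\|\Theta^\dagger\|}{\sigma\sqrt m}+3m^{-1+\chi/4},
\]
and squaring proves the claim for large $m$.
\end{proof}

\section{Supporting Lemmas}\label{app:support}
We use two published results on Gaussian matrices.

\begin{lemma}[\cite{ds}]\label{lem:gauss}
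Let $Z$ be a $p\times q$ standard Gaussian matrix with $p\ge q$, and let $x>0$. With probability at least $1-2e^{-x^2/2}$, all singular values of $Z$ lie within $\sqrt q+x$ of $\sqrt p$.
\end{lemma}

\begin{lemma}[\cite{voiculescu}; see~\cite{schultz} for real entries]\label{lem:free}
Let $G_l$ be finitely many independent $m\times m$ matrices with independent $\mathcal N(0,1/m)$ entries. They converge to free circular operators in the following sense. Take a Hilbert space with an orthonormal basis of finite words in the letters $\uparrow_l,\downarrow_l$, and let $\Omega$ be the empty word. Let $g_l$ be the sum of two operators. The first appends $\uparrow_l$. The second deletes a final $\downarrow_l$, and gives zero if there is none. For every fixed product $M$ of the $G_l$ and $G_l^\top$,
\[
\tfrac1m\tr M\to\phi(M):=\langle\Omega,M(g)\Omega\rangle
\]
in probability, where $M(g)$ is the same product of the $g_l$ and their adjoints $g_l^\top$.
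\end{lemma}

\subsection{Proof of Lemma~\ref{lem:test}}
\begin{proof}
The loss depends on the input matrix only through its product with $U$. Hence the restriction of this matrix to $\col(X)^\perp$ never changes, and all the other weights are $\cF$-measurable at all times. So $\Theta_tx$ equals $\sigma\hW_t^{L:2}g$ or $\sigma\hB\hW_t^{L:1}g$, where $g$ is a standard Gaussian vector independent of $\cF$. At a global minimum, $\Theta_\infty-\Theta^\dagger=\Theta_\infty(I-UU^\top)$. This matrix has conditional mean zero, which gives the first equality. Summing over an orthonormal basis of $\col(X)^\perp$ gives the second.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:coast}}
\begin{proof}
Put $\mu=1-\beta$, and let $\mathcal T$ be the convex region in (ii). On $\mathcal T$, the maps $J$, $H$, $J^+$ and $P$ and their first two derivatives are $O_K(1)$. Suppose that $w_0,\dots,w_T\in\mathcal T$. We prove both estimates for $t\le T$, with constants independent of $T$, and we show that $\|w_{T+1}-w_T\|\lesssim\epsilon$. Since $\nu\le K^{-C}$, this gives $w_{T+1}\in\mathcal T$. The estimates then hold for all $t$ by induction.

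\medskip\noindent\emph{Step 1: the sizes of the normal and tangential parts.}
Let $p_0=0$, $p_t=v_t-v_{t-1}$ and $d_t=w_{t+1}-w_t$. Then
\[
p_{t+1}=\beta p_t-J_t^*\xi_t,\qquad d_t=\beta p_{t+1}-J_t^*\xi_t .
\]
Put $a_t=J_tp_t$ and $\pi_t=P_tp_t$, so that $p_t=J_t^+a_t+\pi_t$. It follows that
\begin{equation}\label{eq:split}
\begin{aligned}
p_{t+1}&=\beta\pi_t+q_t,&q_t&=J_t^+(\beta a_t-H_t\xi_t),\\
d_t&=\beta^2\pi_t+q_t',&q_t'&=J_t^+\big(\beta^2a_t-(1+\beta)H_t\xi_t\big).
\end{aligned}
\end{equation}
Let $z_t=(\xi_t,a_t)$, and define
\[
\zeta_t^2=\langle\xi_t-\beta a_t,H_t(\xi_t-\beta a_t)\rangle+\|a_t\|^2,\qquad n_t=\zeta_t+\|\pi_t\| .
\]
Then $\zeta_t\lesssim\|z_t\|\lesssim\zeta_t$ and $\|p_{t+1}\|+\|d_t\|\lesssim n_t$. Taylor's formula gives
\begin{equation}\label{eq:z}
z_{t+1}=\mathcal G(H_t,\beta)z_t+O_K(n_t^2),\qquad \mathcal G(H,\beta)(\xi,a)=\big(\xi+\beta^2a-(1+\beta)H\xi,\ \beta a-H\xi\big).
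\end{equation}
Consider an eigenvalue $\lambda\le3/4$ of $H$ and any $\beta\in[0,1]$. Direct expansion shows that $\mathcal G$ decreases $\lambda(\xi-\beta a)^2+a^2$ by
\begin{equation}\label{eq:contract}
\lambda^2(1-\lambda)\xi^2+(1-\beta^2+\lambda\beta^2)a^2\ge\lambda\Big(\frac{\lambda\xi^2}4+a^2\Big)\ge\frac\lambda8\big(\lambda(\xi-\beta a)^2+a^2\big).
\end{equation}
Replacing $H_t$ by $H_{t+1}$ changes the norm that defines $\zeta_t$ by a factor $1+O_K(n_t)$. Moreover, $\pi_{t+1}=\beta P_{t+1}\pi_t+(P_{t+1}-P_t)q_t$. Hence for a large enough fixed power $M$ of $K$,
\[
\zeta_{t+1}\le(1-4/M)\zeta_t+Mn_t^2,\qquad\|\pi_{t+1}\|\le\beta\|\pi_t\|+Mn_t\zeta_t,
\]
with $\zeta_0\le\epsilon_1:=M\epsilon$ and $\pi_0=0$.

Put $\theta_0=1-2/M$, $\theta_1=1-1/M$ and $\theta=\max\{\beta,1-1/(2M)\}$. We claim that
\begin{equation}\label{eq:apriori}
\zeta_t\le\epsilon_1\theta_0^t+32M^6\epsilon_1^4\theta^{2t},\qquad\|\pi_t\|\le4M^2\epsilon_1^2\theta^t .
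\end{equation}
Assume this up to time $t$. Since $\epsilon$ is small and $1/(1-\theta)\le2M+K/\epsilon^2$, we have $n_k\le2\epsilon_1\theta^k$ for $k\le t$, and $\sum_{k\le t}\zeta_k\le M\epsilon_1$. Using $n_t^2\le2\zeta_t^2+2\|\pi_t\|^2$, we obtain
\[
\zeta_{t+1}\le\theta_0\zeta_t+32M^5\epsilon_1^4\theta^{2t},\qquad
\|\pi_{t+1}\|\le M\sum_{k\le t}\theta^{t-k}n_k\zeta_k\le2M^2\epsilon_1^2\theta^t .
\]
These give (\ref{eq:apriori}) at time $t+1$, because $\theta_0+1/M\le\theta^2$ and $\theta\ge1/2$.

The estimates (\ref{eq:apriori}) imply the bound on $\xi_t$, the bound $\|d_t\|\lesssim\epsilon$, and the summability of $d_t$. It remains to locate $w_t$. If $\mu\ge\epsilon$, then $\sum_t\|d_t\|\lesssim\epsilon$. Also $\|\iota\|\lesssim\epsilon^2$ by (\ref{eq:contract}), so $\|u\|\lesssim\nu$ by (iii), and we are done. From now on assume that $\mu<\epsilon$, so that $\theta=\beta$.

\medskip\noindent\emph{Step 2: the impulse.}
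We have $\pi_{t+1}=\beta\pi_t+f_t$ with $f_t=(P_{t+1}-P_t)p_{t+1}$. The derivative of the projection is
\[
\nabla P[d]=-J^+\nabla J[d]\,P-P\,(\nabla J[d])^*J^{+*}.
\]
Taylor's formula and (\ref{eq:split}) therefore give
\[
f_t=\nabla P_t[q_t']q_t+f^{tan}_t+O_K\big(\zeta_t\|\pi_t\|+n_t^3\big),\qquad f^{tan}_t=-\beta^3J_t^+\nabla^2\xi(w_t)[\pi_t,\pi_t].
\]
Let $\bar z_t=(\bar\xi_t,\bar a_t)=\mathcal G(H_0,1)^tz_0$. Its first component is the sequence in (\ref{eq:iota}), and $\|\mathcal G(H_0,1)^t\|\lesssim\theta_0^t$ by (\ref{eq:contract}). Since $\|w_t-w_0\|\lesssim t\epsilon$ and $\mu<\epsilon$, equation (\ref{eq:z}) gives $\|z_t-\bar z_t\|\lesssim(1+t)\epsilon^2$.

The term $\nabla P_t[q_t']q_t$ is quadratic in $z_t$, with coefficients that are Lipschitz in $(w_t,\beta)$. Its value at $(\bar z_t,w_0,1)$ is
\[
\bar f_t=-P_0\big(\nabla J_0[J_0^+(\bar\xi_{t+1}-\bar\xi_t)]\big)^*H_0^{-1}\bar a_{t+1}=O_K(\epsilon^2\theta_0^t).
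\]
If $\epsilon\theta_0^t\ge\epsilon^4\beta^{2t}$, these two terms differ by $O_K((1+t)\epsilon^3\theta_0^t)$. Otherwise both are $O_K(\epsilon^8\beta^{4t})$. With (\ref{eq:apriori}), this shows that
\[
f_t=\bar f_t+f^{tan}_t+O_K\big((1+t)\epsilon^3\theta_0^t+\epsilon^6\beta^{3t}\big).
\]
We have $\bar a_0=0$ and $H_0^{-1}(\bar a_t-\bar a_{t+1})=\bar\xi_t$, so summation by parts gives $\sum_t\bar f_t=\iota$. Now use $\beta^{-k-1}-1\le(k+1)\mu\beta^{-k-1}$, $\theta_0/\beta\le\theta_1$ and $\epsilon^2/K\le\mu<\epsilon$. We obtain
\begin{equation}\label{eq:pi}
\beta^{-t}\pi_t=\sum_{k<t}\beta^{-k-1}f_k=\iota+\sum_{k<t}\beta^{-k-1}f^{tan}_k+O_K(\epsilon^3+\epsilon^2\theta_1^t).
\end{equation}

\medskip\noindent\emph{Step 3: following the segment.}
Put $s_t=1-\beta^t$, $h_t=s_{t+1}-s_t=\mu\beta^t$ and $\omega_t=\omega(s_t)$. Define
\[
x_t=w_t-w_0-s_tu,\qquad y_t=\frac{\pi_t}{h_t}-u,\qquad Y_t=\sum_{k<t}\frac{\|f^{tan}_k\|}{\beta h_k}.
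\]
Dividing (\ref{eq:pi}) by $\mu$ and using (iii) gives $\|y_t\|\le Y_t+O_K(\nu+\theta_1^t)$. By (\ref{eq:split}),
\[
\|x_{t+1}\|\le\|x_t\|+h_t\|y_t\|+O_K(\zeta_t+\mu h_t).
\]
Expansion at $w_0+s_tu$ gives
\[
\nabla^2\xi(w_t)[u+y_t,u+y_t]=\cJ'(s_t)u+2\cJ'(s_t)y_t+\cJ''(s_t)x_t+O_K(\|x_t\|^2+\|y_t\|^2),
\]
and $J_t^+=\cJ(s_t)^++O_K(\|x_t\|)$. Conditions (iii) and (iv) then yield
\[
Y_{t+1}\le Y_t+h_t\big(2\omega_t\|y_t\|+\omega_t^2\|x_t\|+O_K(\nu+\|x_t\|^2+\|y_t\|^2)\big).
\]
Let $\mathcal E_t=Y_t+\omega_t\|x_t\|$, so that $\mathcal E_0=0$. Since $1\le\omega_{t+1}\le\omega_t\le K$,
\[
\mathcal E_{t+1}\le\big(1+3\omega_th_t+h_t\,O_K(\mathcal E_t)\big)\mathcal E_t+O_K\big(h_t\nu+h_t\theta_1^t+\zeta_t\big).
\]
The last terms sum to $O_K(\nu)$. Because $\omega$ is monotone and $h_t\le\mu$, we have $\sum_t\omega_th_t\le\int_0^1\omega+K\mu\le\log K+1$. As long as the term $O_K(\mathcal E_t)$ is at most $1$, the discrete Gr\"onwall inequality gives $\mathcal E_{t+1}\le e^4K^3\,O_K(\nu)$. Since $\nu\le K^{-C}$, this keeps that term below $1$ at every step. Hence $\|x_t\|\le\mathcal E_t\lesssim\nu$.
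\end{proof}

\subsection{Proof of Lemma~\ref{lem:impulse}}
\begin{proof}
We first express $Q$ and $\Gamma$ as series. For $\lambda,\lambda'\in(0,\frac12]$, put $a=1-\lambda$, $a'=1-\lambda'$, $\varphi_t=\varphi_t(\lambda)$ and $\varphi'_t=\varphi_t(\lambda')$. These sequences decay geometrically by (\ref{eq:contract}). Let
\[
S=\sum_{t\ge0}\varphi_t\varphi_t',\qquad b=1+a\sum_{t\ge0}\varphi_t\varphi_{t+1}',\qquad b'=1+a'\sum_{t\ge0}\varphi_{t+1}\varphi_t' .
\]
The recurrences also hold at $t=0$ if we set $\varphi_{-1}=1/a$ and $\varphi'_{-1}=1/a'$. Substituting them into $\sum_t\varphi_{t+1}\varphi'_{t+1}=S-1$ and into $b$ gives
\[
(1-aa')S=2\lambda'b=2\lambda b',\qquad b+ab'=1+2aa'S .
\]
Solving for $S$, we find
\[
S=\frac{2\lambda\lambda'}{(\lambda-\lambda')^2+\lambda\lambda'(2\lambda+2\lambda'-3\lambda\lambda')}.
\]
With $E_t=\Delta\varphi_t(\Lambda)$, the definitions (\ref{eq:QG}) therefore read
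\begin{equation}\label{eq:series}
Q=\sum_tE_t\Lambda E_t^\top,\qquad\Gamma=\sum_tE_t^\top E_t\Lambda .
\end{equation}

(a) The bounds on $Q$ follow from (\ref{eq:QG}). Let $V_t=-\sum_{k<t}E_k\Lambda$. Each entry of $(E_t,V_t)$ evolves under some $\mathcal G(\lambda_i,1)$. So $V_t$ decays geometrically, and $E_{t+1}-E_t=2V_{t+1}-V_t$. Summation by parts gives
\[
\Gamma=\sum_tE_t^\top(V_t-V_{t+1})=\sum_t(2V_{t+1}-V_t)^\top V_{t+1}.
\]
Put $|x|_V^2=\sum_t\|V_tx\|^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:sector}
x^\top\Gamma x\ge|x|_V^2,\qquad y^\top\Gamma x\le3|x|_V|y|_V .
\end{equation}
Thus $\|\Gamma x\|^2\le9\|\Gamma\|\,x^\top\Gamma x$. If $h\|\Gamma\|\le1/5$, this implies
\[
\|x-h\Gamma x\|^2\le\|x\|^2-h(2-9h\|\Gamma\|)\,x^\top\Gamma x\le\|x\|^2 .
\]
Next, $V_t=\Delta\upsilon_t(\Lambda)$ for scalar polynomials $\upsilon_t$. In the scalar case $\Delta=1$, the first inequality in (\ref{eq:sector}) says that $\sum_t\upsilon_t(\lambda)^2\le2/(4-3\lambda)\le1$. Hence $|x|_V\le\|\Delta\|\|x\|$ in general, and the second inequality gives $\|\Gamma\|\le3\|\Delta\|^2$.

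(b) At any weights, with $F_l$ and $R_l$ evaluated at those weights,
\begin{equation}\label{eq:JH}
(J^*\psi)^l=\frac1LR_l\,\psi\Lambda^{1/2}F_{l-1}^\top,\qquad
H\psi=\frac1L\sum_{l=1}^LR_l^\top R_l\,\psi\,\Lambda^{1/2}F_{l-1}^\top F_{l-1}\Lambda^{1/2}.
\end{equation}
So $H_0$ is within $3\nu$ of the map $\bar H\psi=\psi\Lambda$. By (\ref{eq:contract}) and telescoping, $\sum_t\|\varphi_t(H_0)-\varphi_t(\bar H)\|\lesssim\nu$. Recall that $\xi_0=\Delta\Lambda^{1/2}/\sqrt m$. At a total cost of $O_K(\nu/m)$ in (\ref{eq:iota}), we may therefore replace $\bar\xi_t$ by $E_t\Lambda^{1/2}/\sqrt m$, and $J_0^+\bar\xi_t$ by the direction whose $k$-th layer is $R_kE_tF_{k-1}^\top/(L\sqrt m)$.

In this direction, the derivatives of $F_{l-1}$ and $R_l$ are
\[
\frac1{L\sqrt m}\sum_{k<l}\hW^{l-1:k+1}R_kE_t\,F_{k-1}^\top F_{k-1}
\qquad\text{and}\qquad
\frac1{L\sqrt m}\sum_{k>l}(\hW^{k-1:l+1})^\top F_{k-1}E_t^\top\,R_k^\top R_k .
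\]
Up to errors $O_K(\nu\|E_t\|_F/\sqrt m)$, they equal $\tilde R_{l-1}E_t/(L\sqrt m)$ and $\tilde F_lE_t^\top/(L\sqrt m)$. Differentiating the first formula in (\ref{eq:JH}) shows that the $l$-th layer of the sum in (\ref{eq:iota}) is
\[
\frac1{L^2m}\sum_t\big(R_lE_t\Lambda E_t^\top\tilde R_{l-1}^\top+\tilde F_lE_t^\top E_t\Lambda F_{l-1}^\top\big)=-\frac{D^l}m,
\]
by (\ref{eq:series}), up to an error of total norm $O_K(\nu/m)$. Hence $m\iota=P_0D+O_K(\nu)$. Since $P_0D=D-J_0^+J_0D$, the claim follows.
\end{proof}

\end{document}
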